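# An Analysis of Greedy Temporal-Difference Learning in Convex Stochastic Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study temporal-difference learning when every decision is greedy with respect to the current approximation, so that the policy changes at each step and need not converge. We consider control problems of any dimension with linear dynamics, a quadratic cost of moving, and arbitrary convex costs and constraints on position, driven by an unknown Markov chain. We prove that TD(λ) with λ ≤ 1/2, applied to the gradient of the cost-to-go function, satisfies on average over time the same error bound that holds for prediction under a fixed policy. The result allows arbitrary basis functions with bounded gradients. It requires no exploration, no ergodicity, and no closure under the dynamic programming operator. The resulting loss of performance is quadratic in the best approximation error, and a least-squares variant has logarithmic regret when that error is zero. Finally, we prove two converses. In two or more dimensions the cost of moving must be quadratic, and the guarantee fails when λ is close to 1.

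## 1 Introduction

In control, a cost-to-go function is approximated in order to make decisions with it. The natural procedure is to act greedily with respect to the current approximation while improving it by temporal-difference learning (Sutton, 1988). The approximation then determines both the states that are sampled and the targets to which it is fitted.

For a fixed policy, the method is well understood. Tsitsiklis and Van Roy (1996) proved that on-line TD(λ) with linearly parameterized approximators converges, with an error within a constant factor of the best possible. They posed as an open problem the analysis of the parameters and approximations when decisions are greedy and the policy does not converge. They also asked whether it ever makes sense to take λ < 1, since their bound is best at λ = 1.

The subsequent positive results about control are of three kinds. The first kind establishes existence of fixed points, boundedness, or convergence for slowly varying policies, without showing that the outcome is near optimal (de Farias and Van Roy, 2000; Gordon, 2001; Melo et al., 2008; Meyn, 2023). The second kind provides error bounds for optimal stopping (Tsitsiklis and Van Roy, 1999), where decisions do not influence sampling, or for state aggregation (Van Roy, 2006; Dong et al., 2022). The third kind uses deliberate exploration and assumes that the span of the basis functions is closed under the dynamic programming operator (Jin et al., 2020; arXiv:2612.08768).

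Negative results explain these restrictions. Even if the optimal cost-to-go function is represented exactly, nearly greedy learning can have spurious equilibria (Mehta and Meyn, 2026). Under the same hypothesis, general decision problems can require exponentially many samples (Weisz et al., 2021) and are computationally hard (Kane et al., 2022). An efficient counterpart of the prediction theorem must therefore use some structure in the problem.

We show that convexity, together with a quadratic cost of moving, is enough, provided that temporal differences are formed from gradients. Such problems include investment with adjustment costs, trading with predictable returns (Gârleanu and Pedersen, 2013) under convex risk measures and position limits, and stochastic versions of smoothed on-line optimization (Goel et al., 2019). Their optimal policies are generally nonlinear.

Our contributions are the following:

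1. For this class, we address the open problem by showing that the error bound of the prediction theory holds on average along the greedy trajectory, whether or not the policy converges. We also bound the loss of performance and, under an excitation condition, the limit points of the parameters.

2. We give a least-squares variant whose cumulative loss over $T$ steps is $O(K\log T)$ when the optimal cost-to-go function lies in the span of $K$ basis functions. We also extend the error bound to nonlinear approximators.

3. We determine the costs of moving for which the guarantee holds. In one dimension, every smooth convex cost qualifies. In higher dimensions, among smooth strongly convex costs, only quadratics do.

4. We show that TD(λ) with λ near 1 can be repelled from an exactly representable optimum. Taking λ < 1 is thus a matter of stability in control.

Section 2 defines the problem and the algorithm, and Section 3 explains the main idea. Section 4 states the main result, which is proved in Sections 5 and 6. Section 7 treats least-squares gains and nonlinear approximators. Sections 8 and 9 contain the converses, and Section 10 concludes.

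## 2 Definition of Greedy Temporal-Difference Learning

Let $i_t$ be a Markov chain on a finite or countable set $S$, with transition probabilities $p_{ij}$. The chain is not affected by decisions, and the $p_{ij}$ are unknown to the algorithm. We do not assume ergodicity, so a state may encode the entire history of an arbitrary discrete process.

The controller maintains a *position* $x_t\in\Re^N$, starting from a given $x_0$. At time $t\ge1$ it observes $i_t$ and inherits the position

$$s_t=A(i_t)x_{t-1}+b(i_t).$$

It then chooses $x_t$ and pays

$$c_t=\tfrac12\|x_t-s_t\|^2+g(i_t,x_t).$$

The function $g(i,\cdot)$ is convex, and it may take the value $+\infty$ to express constraints. Costs are discounted by $\alpha\in(0,1]$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $A_t=A(i_t)$.

Let $\sigma\ge0$ be such that every $g(i,\cdot)-\frac\sigma2\|\cdot\|^2$ is convex. We define the *effective discount factor*

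$$\kappa=\frac{\alpha}{1+\sigma}.$$

One may always take $\sigma=0$ and $\kappa=\alpha$. A positive $\sigma$ allows us to treat undiscounted problems as well.

Let $V^*(i,x)$ be the optimal expected cost-to-go after position $x$ has been chosen in state $i$. It matters only up to an additive function of $i$, and Lemmas 2 and 3 give its precise definition. We approximate it by

$$\tilde V(i,x,r)=\sum_{k=1}^K r(k)\phi_k(i,x).$$

Gradients are always taken with respect to position. Let $\Phi(i,x)$ be the $K\times N$ matrix whose $k$th row is $\nabla\phi_k(i,x)'$, and let $\Phi_t=\Phi(i_t,x_t)$.

Given the parameter vector $r_t$, the *greedy* decision $x_t$ minimizes

$$\tfrac12\|x-s_t\|^2+g(i_t,x)+\alpha\tilde V(i_t,x,r_t),$$

with ties broken by a fixed rule. Define

$$q_t=s_t-x_t,\qquad y_t=\nabla\tilde V(i_t,x_t,r_t)=\Phi_t'r_t .$$

The first-order condition for the minimum is

$$q_t-\alpha y_t\in\partial g(i_t,x_t).\tag{1}$$

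Our analysis uses only Equation (1). Hence $\tilde V$ need not be convex, and any stationary point may be used in place of a minimizer.

By the envelope theorem, $q_t$ is the estimated marginal cost of the inherited position $s_t$. Thus $A_t'q_t$ is a revised estimate of the marginal cost of $x_{t-1}$, and we define the temporal difference

$$d_t=A_t'q_t-y_{t-1}.$$

The algorithm, which we call *greedy TD(λ)*, is

$$r_{t+1}=\Pi\big(r_t+\gamma_tz_{t-1}d_t\big),\qquad z_t=\kappa\lambda\, z_{t-1}A_t'+\Phi_t.\tag{2}$$

Here $z_t$ is a $K\times N$ eligibility matrix, $\Pi$ is the projection onto a compact convex set $\mathcal R$, and the step sizes $\gamma_t$ are positive, nonincreasing, and deterministic. We start with $z_0=0$, $y_0=0$, and $r_1\in\mathcal R$.

For $\lambda=0$ this is a form of dual heuristic programming (Werbos, 1992). It is also closely related to the parameterized expectations method of den Haan and Marcet (1990).

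Prediction is a special case. Let $N=1$, $A=1$, $b=0$, $g(i,x)=\bar g(i)x$, and $\phi_k(i,x)=\bar\phi_k(i)x$. Then $d_t=\bar g(i_t)+\alpha y_t-y_{t-1}$. Equation (2) becomes ordinary TD(λ), apart from the projection and the reuse of the stored prediction $y_{t-1}$.

## 3 Understanding Greedy Temporal-Difference Learning

On-line sampling works in prediction for the following reason. The error in the target at one step is $\alpha$ times the error in the prediction at the next step, and that next prediction is itself about to be corrected. Summed along a trajectory, the errors introduced by bootstrapping are smaller than the errors being removed.

Greedy decisions break this argument. The minimum in Bellman's equation is affected by errors at decisions that are not taken, and those errors are never corrected.

Convexity alone does not help. Let $\alpha<1$, $N=1$, $A=1$, $b=0$, and $g(x)=x^2/2$ on $[-2,2]$, and take $\tilde V=V^*+r(1)+r(2)x$. Choose $r(2)$ so that the greedy decision at $s=1$ is to stay there, and choose $r(1)$ so that $\tilde V(1)=\frac12+\alpha\tilde V(1)$. The ordinary temporal difference is then zero forever, although the decision is wrong and $V^*$ is representable.

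Gradients behave differently. Let

$$e_t=y_t-\nabla V^*(i_t,x_t)$$

be the gradient error *at the position actually chosen*. Equation (1) says that $x_t$ is the exact optimum of the true one-stage problem after a linear term $\alpha e_t'x$ has been added. The true problem is strongly convex, so $x_t$ is within $\kappa\|e_t\|$ of the optimal decision, however poor the approximation may be elsewhere.

Since the cost of moving is quadratic, the error in the decision has the same size as the error in the target $q_t$. Thus the target error at one step is again dominated by the prediction error at the next step of the same trajectory. This holds on every sample path, so no steady-state distribution is needed.

## 4 Main Result

Our first assumption concerns the control problem.

**Assumption 1** *(a) Each $g(i,\cdot)-\frac\sigma2\|\cdot\|^2$ is closed, proper, and convex, and $\kappa<1$.*

*(b) For all $i$, $\|A(i)\|\le1$.*

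*(c) There is an open convex set $X$ containing $0$, $x_0$, and the domain of every $g(i,\cdot)$, and there is a constant $L$, with the following property. If $s=A(i)x+b(i)$ with $x\in X$, then the minimizer of $\frac12\|\cdot-s\|^2+g(i,\cdot)$ is within distance $L$ of $s$.*

Part (c) says that a myopic controller makes bounded moves. It holds if the feasible sets and the vectors $b(i)$ are uniformly bounded. It also holds, with $X=\Re^N$, if the functions $g(i,\cdot)$ are uniformly Lipschitz.

The second assumption concerns the approximator.

**Assumption 2** *Each $\phi_k(i,\cdot)$ is continuously differentiable on $\Re^N$, and $\|\Phi(i,x)\|\le1$ for $x\in X$. Every $r\in\mathcal R$ satisfies $\|r\|\le R$.*

Any finite bound on $\Phi$ can be reduced to 1 by rescaling the basis functions, the parameters, and the step sizes. We leave this rescaling implicit in our examples. Under Assumptions 1 and 2, the greedy objective is lower semicontinuous and coercive, so a minimizer exists.

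The last assumption is used only for asymptotic statements.

**Assumption 3** *The step sizes satisfy $\sum_t\gamma_t^2<\infty$ and $t\gamma_t\to\infty$.*

We compare $e_t$ with the error of a fixed parameter vector at the same point,

$$w_t(r)=\Phi_t'r-\nabla V^*(i_t,x_t).$$

We measure the quality of a decision by its *loss*

$$\Delta_t=c_t+\alpha V^*(i_t,x_t)-\min_x\Big\{\tfrac12\|x-s_t\|^2+g(i_t,x)+\alpha V^*(i_t,x)\Big\}.$$

Lemma 3 shows that these losses add up to the excess cost over an optimal policy. Let $\mathcal F_t$ be the history $(i_0,\dots,i_t)$, and let

$$\beta=\frac{\kappa(1-\lambda)}{1-\kappa\lambda},\qquad D=2R+\frac{2L}{1-\kappa}.$$

**Theorem 1** *Under Assumptions 1 and 2, greedy TD(λ) with $\lambda\in[0,\frac12]$ has the following properties.*

*(a) For every $t$, $\ 0\le\Delta_t\le\frac{\alpha\kappa}2\|e_t\|^2$.*

*(b) For every $T$ and every $r\in\mathcal R$,*

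$$E\sum_{t=1}^T\|e_t\|^2\le\frac1{1-\beta^2}\left(E\sum_{t=1}^T\|w_t(r)\|^2+D^2\Big(2+\frac1{\gamma_T}+20\sum_{t=1}^T\gamma_t\Big)\right).$$

*(c) If Assumption 3 holds, then, with probability 1,*

$$\limsup_{T\to\infty}\left(\frac1T\sum_{t=1}^T\|e_t\|^2-\frac1{1-\beta^2}\min_{r\in\mathcal R}\frac1T\sum_{t=1}^T\|w_t(r)\|^2\right)\le0.$$

*(d) Suppose that Assumption 3 holds and that some $r^\circ\in\mathcal R$ satisfies $\|w_t(r^\circ)\|\le\epsilon$ for all $t$. Suppose also that, for some integer $n\ge1$ and some $\nu>0$,*

$$E\Big[\frac1n\sum_{k=t}^{t+n-1}\Phi_k\Phi_k'\ \Big|\ \mathcal F_{t-1}\Big]\succeq\nu I,\qquad\forall t.$$

*Then, with probability 1,*

$$\limsup_{t\to\infty}\|r_t-r^\circ\|^2\le\frac{4\epsilon^2}{\nu(1-\beta^2)}.$$

*In particular, $r_t$ converges to $r^\circ$ if $\epsilon=0$.*

For example, suppose that some $r\in\mathcal R$ approximates $\nabla V^*$ uniformly within $\epsilon$. Taking $\gamma_t=1/\sqrt T$, parts (a) and (b) give

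$$\frac1T\,E\sum_{t=1}^T\Delta_t\le\frac{\epsilon^2+23D^2/\sqrt T}{2(1-\beta^2)}.$$

This bound does not involve $|S|$ or a mixing time, and it depends on $N$ and $K$ only through $D$ and $\epsilon$. The excitation condition in part (d) serves only to identify the parameters.

We now compare Theorem 1 with earlier work. When $\sigma=0$, $\beta$ is exactly the contraction factor of Tsitsiklis and Van Roy (1996), whose bound on the root-mean-square error has the factor $1/(1-\beta)$. Part (c) has the factor $1/\sqrt{1-\beta^2}$, which is the sharper constant later obtained for a fixed policy by a Pythagorean argument (see Tsitsiklis and Van Roy, 1999).

Gradient-based temporal differences were analyzed for a fixed policy by Devraj et al. (2021). For greedy policies, Fairbank et al. (2013) identified a specially weighted variant with gradient descent on total cost, which yields no comparison with the optimal policy. Fairbank and Alonso (2012) gave divergent examples. These are consistent with Theorem 1, which is relative to the best error along the trajectory; on an unbounded domain, that error can grow with the parameters.

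Nascimento and Powell (2013) used convexity to dispense with exploration in scalar storage problems with lookup tables. Liang et al. (2026) analyzed pure exploitation with exogenous states, using a closure property of the features, with bounds that grow with the number of exogenous states. On-line control with convex costs (Agarwal et al., 2019) competes with linear policies. To our knowledge, no earlier result bounds the error of greedy temporal-difference learning in such problems by the best approximation error of an arbitrary basis.

Our proof uses two known tools: the properties of proximal maps due to Moreau (1965), and the analysis of projected gradient steps of Zinkevich (2003). The idea of analyzing temporal-difference prediction along individual sample paths is due to Schapire and Warmuth (1996).

**The policy need not converge.** The time average in part (c) cannot be replaced by a statement about a limiting parameter vector. Let $\alpha<1$, $|S|=1$, $N=2$, $A=0$, and $b=0$. Let $g$ be zero on the disk of radius $3/2$ and infinite elsewhere. With $J$ the rotation by $\pi/2$, set

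$$\psi(x)=\tfrac12(\|x\|^2-1)Jx-\tfrac12(3-\|x\|^2)x,$$

$$\alpha\tilde V(x,r)=2(\|x\|^2-1)^2-\tfrac12\|x\|^2+r'\psi(x),\qquad\|r\|\le2.$$

Here and in later examples, a term that does not involve $r$ is a basis function whose weight $\mathcal R$ fixes at 1.

Writing $m=\|x\|^2-1$, we have $\|\psi(x)\|\le\sqrt{1+m^2}\le1+m^2/2$ on the disk. The greedy objective is therefore at least $m^2-\|r\|$, and its unique minimizer is $r/\|r\|$. At this point $\alpha y=-x$, and the radial derivative of $\psi$ is $Jx$. Hence, for $t\ge2$,

$$r_{t+1}=\Pi\Big(r_t+\frac{\gamma_t}{\alpha^2}\,J\frac{r_{t-1}}{\|r_{t-1}\|}\Big).$$

Let $\|r_1\|=1$ and let $\gamma_1$ be small. By induction, $r_t$ leads $r_{t-1}$ by an angle in $[0,\pi/4]$, its norm stays in $[1,2]$, and its angle advances by an amount of order $\gamma_t$. Under Assumption 3, the parameters and the decisions circle forever.

## 5 Preliminaries

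Let $V$ be convex and continuously differentiable on $X$, with a bounded gradient. For a fixed state $i$, define

$$W_V(s)=\min_x h(x),\qquad h(x)=\tfrac12\|x-s\|^2+g(i,x)+\alpha V(x).$$

The function $g(i,\cdot)+\alpha V$ is closed, proper, and convex. By the results of Moreau (1965), the minimizer $x^*$ is unique, $W_V$ is convex and continuously differentiable, and $\nabla W_V(s)=s-x^*$.

The first lemma replaces the inequality $\|PJ\|_D\le\|J\|_D$ of the prediction theory.

**Lemma 1** *Let $q=s-x$, and suppose that $q-\alpha y\in\partial g(i,x)$. Let $e=y-\nabla V(x)$ and $\delta=q-\nabla W_V(s)$. Then:*

*(a) $\|\delta\|^2\le\kappa\,\delta'e$.*

*(b) $\|\delta-\kappa\lambda e\|\le\kappa(1-\lambda)\|e\|$ for all $\lambda\in[0,\frac12]$. In particular, $\|\delta\|\le\kappa\|e\|$.*

*(c) $h(x)-W_V(s)\le\frac{\alpha\kappa}2\|e\|^2$.*

**Proof:** We have $\delta=x^*-x$. The function $h$ is strongly convex with modulus $1+\sigma$. It has the subgradient $0$ at $x^*$, and at $x$ it has the subgradient

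$$(x-s)+(q-\alpha y)+\alpha\nabla V(x)=-\alpha e.$$

Strong monotonicity of $\partial h$ gives $\alpha e'\delta\ge(1+\sigma)\|\delta\|^2$, which is (a).

Part (a) can be rewritten as $\|\delta-\kappa e/2\|\le\kappa\|e\|/2$. Therefore

$$\|\delta-\kappa\lambda e\|\le\tfrac\kappa2\|e\|+\kappa(\tfrac12-\lambda)\|e\|,$$

which is (b). Finally, strong convexity gives

$$h(x)-h(x^*)\le\alpha e'\delta-\tfrac{1+\sigma}2\|\delta\|^2\le\frac{\alpha^2\|e\|^2}{2(1+\sigma)}.$$

**q.e.d.**

Applying part (b) with $V=0$, we see that for every $s$ of the form in Assumption 1(c),

$$\|q\|\le L+\kappa\|y\|.\tag{3}$$

Lemma 1 also yields the existence of $V^*$. Let $\mathcal V$ be the set of functions on $S\times X$ such that each $V(i,\cdot)$ is convex and continuously differentiable, with $V(i,0)=0$ and $\|\nabla V\|\le L/(1-\kappa)$. This set is complete under the metric $\sup_{i,x}\|\nabla V-\nabla\bar V\|$. Write $W_V(j,s)$ for the minimum above, formed with $g(j,\cdot)$ and $V(j,\cdot)$. The dynamic programming operator, normalized to vanish at $x=0$, is

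$$(FV)(i,x)=\sum_jp_{ij}\Big(W_V\big(j,A(j)x+b(j)\big)-W_V\big(j,b(j)\big)\Big).$$

**Lemma 2** *The operator $F$ has a unique fixed point $V^*$ in $\mathcal V$. With $W^*=W_{V^*}$,*

$$\nabla V^*(i,x)=\sum_jp_{ij}A(j)'\,\nabla W^*\big(j,A(j)x+b(j)\big).\tag{4}$$

**Proof:** Let $V\in\mathcal V$, let $s=A(j)x+b(j)$ with $x\in X$, and let $\hat x$ attain $W_V(j,s)$. The hypothesis of Lemma 1 holds at $\hat x$, with $y=\nabla V(j,\hat x)$ and $q=\nabla W_V(j,s)$. By Equation (3), $\|\nabla W_V(j,s)\|\le L/(1-\kappa)$. Hence the series defining $FV$ converges and can be differentiated term by term, and $FV\in\mathcal V$.

Applying Lemma 1(b) at the same point, with a second function $\bar V\in\mathcal V$ as the reference, gives

$$\|\nabla W_V(j,s)-\nabla W_{\bar V}(j,s)\|\le\kappa\|\nabla V(j,\hat x)-\nabla\bar V(j,\hat x)\|.$$

Since $\|A(j)\|\le1$, the operator $F$ is a contraction. Differentiating $V^*=FV^*$ gives Equation (4). **q.e.d.**

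We next verify that $V^*$ describes optimal behavior. Call a feasible nonanticipative policy *admissible* if its moves $\|x_t-s_t\|$ are uniformly bounded. By Equation (3), our greedy policies are admissible. If $X$ is bounded, every feasible nonanticipative policy is admissible. Let $x_t^*$, $s_t^*$, and $c_t^*$ refer to the policy that is greedy with respect to $V^*$, started from $x_0$.

**Lemma 3** *Consider any admissible policy. If $\alpha<1$, then*

$$\lim_{T\to\infty}E\sum_{t=1}^T\alpha^{t-1}(c_t-c_t^*)=E\sum_{t=1}^\infty\alpha^{t-1}\Delta_t.$$

*If $\alpha=1$ and $X$ is bounded, then $E\sum_{t=1}^T(c_t-c_t^*)$ differs from $E\sum_{t=1}^T\Delta_t$ by at most $L\,\mathrm{diam}(X)/(1-\kappa)$.*

**Proof:** Let $H_t=V^*(i_t,x_t)-V^*(i_t,x_t^*)$, so that $H_0=0$. By the definition of $\Delta_t$,

$$c_t-c_t^*=\Delta_t+\big(W^*(i_t,s_t)-W^*(i_t,s_t^*)\big)-\alpha H_t.$$

Since $V^*=FV^*$, the term in parentheses has conditional expectation $H_{t-1}$ given $\mathcal F_{t-1}$. Summing,

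$$E\sum_{t=1}^T\alpha^{t-1}(c_t-c_t^*)=E\sum_{t=1}^T\alpha^{t-1}\Delta_t-\alpha^TE[H_T].$$

Finally, $|H_T|\le L\|x_T-x_T^*\|/(1-\kappa)$. The distance $\|x_T-x_T^*\|$ is $O(T)$ by admissibility, and it is at most $\mathrm{diam}(X)$. **q.e.d.**

Since $\Delta_t\ge0$, the policy that is greedy for $V^*$ is optimal, up to a bounded term when $\alpha=1$. In the latter case, $E\sum_t\Delta_t$ is the regret against the best policy that knows the transition probabilities, again up to a bounded term.

We now turn to the temporal differences. Define

$$\delta_t=q_t-\nabla W^*(i_t,s_t),\qquad\xi_t=A_t'\nabla W^*(i_t,s_t)-\nabla V^*(i_{t-1},x_{t-1}).$$

Then

$$d_t=A_t'\delta_t-e_{t-1}+\xi_t.\tag{5}$$

By Equation (4), $E[\xi_t\mid\mathcal F_{t-1}]=0$. By Equation (1), Lemma 1 applies to the pair $(\delta_t,e_t)$.

The last lemma takes the place of the negative definiteness of the steady-state matrix in the prediction theory. It holds at every step of every sample path.

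**Lemma 4** *Let $\lambda\in[0,\frac12]$ and $\theta=\kappa\lambda$. For any sequence of vectors $w_t$, let $u_t=e_t-w_t$, and define*

$$\zeta_0=0,\qquad\zeta_t=\theta A_t\zeta_{t-1}+u_t,\qquad U_t=(1-\theta)\|\zeta_t\|^2-2\zeta_t'e_t.$$

*Then, for all $t\ge1$,*

$$2\zeta_{t-1}'(d_t-\xi_t)\le\|w_t\|^2-(1-\beta^2)\|e_t\|^2+U_{t-1}-U_t.$$

**Proof:** By Equation (5) and the identity $\theta A_t\zeta_{t-1}=\zeta_t-u_t$,

$$2\zeta_{t-1}'(d_t-\xi_t)=2\zeta_t'e_t-2\zeta_{t-1}'e_{t-1}-2u_t'e_t+2(A_t\zeta_{t-1})'(\delta_t-\theta e_t).$$

Since $\kappa(1-\lambda)=(1-\theta)\beta$, Lemma 1(b) bounds the last term by

$$2(1-\theta)\|\zeta_{t-1}\|\cdot\beta\|e_t\|\le(1-\theta)^2\|\zeta_{t-1}\|^2+\beta^2\|e_t\|^2.$$

Convexity of the squared norm gives $\|\zeta_t\|^2\le\theta\|\zeta_{t-1}\|^2+\|u_t\|^2/(1-\theta)$. Equivalently,

$$(1-\theta)^2\|\zeta_{t-1}\|^2\le\|u_t\|^2+(1-\theta)\big(\|\zeta_{t-1}\|^2-\|\zeta_t\|^2\big).$$

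The result follows by combining these relations with $\|u_t\|^2-2u_t'e_t=\|w_t\|^2-\|e_t\|^2$. **q.e.d.**

## 6 Proof of Theorem 1

Part (a) is Lemma 1(c), with $V=V^*(i_t,\cdot)$.

Fix $r\in\mathcal R$ and take $w_t=w_t(r)$ in Lemma 4, so that $u_t=\Phi_t'(r_t-r)$. By Equation (3) and Lemma 2, each of $d_t,e_t,w_t,u_t,\xi_t$, and $r_t-r$ has norm at most $D$. Since $\theta\le\frac12$, we also have

$$\|z_t\|\le2,\qquad\|\zeta_t\|\le2D,\qquad\|r_{t+1}-r_t\|\le2D\gamma_t,\qquad-2D^2\le U_t\le8D^2.$$

Let $a_t=z_{t-1}'(r_t-r)-\zeta_{t-1}$. This vector would vanish if the parameters did not move. We have $a_1=0$ and

$$a_{t+1}=\theta A_ta_t+z_t'(r_{t+1}-r_t).$$

Thus $\|a_{t+1}\|\le\frac12\|a_t\|+4D\gamma_t$, and consequently

$$\sum_{t=1}^T\|a_t\|\le8D\sum_{t=1}^T\gamma_t,\qquad\sum_{t=1}^T\|a_t\|^2\le64D^2\sum_{t=1}^T\gamma_t^2.\tag{6}$$

Let $v_t=\|r_t-r\|^2$. Because $\Pi$ is nonexpansive,

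$$v_{t+1}\le v_t+2\gamma_t(\zeta_{t-1}+a_t)'d_t+4D^2\gamma_t^2.$$

Lemma 4 then yields

$$\frac{v_{t+1}-v_t}{\gamma_t}\le\|w_t\|^2-(1-\beta^2)\|e_t\|^2+U_{t-1}-U_t+2\zeta_{t-1}'\xi_t+2D\|a_t\|+4D^2\gamma_t.\tag{7}$$

Since $v_t\le D^2$ and the step sizes are nonincreasing, summation by parts gives $\sum_{t=1}^T(v_t-v_{t+1})/\gamma_t\le D^2/\gamma_T$. Summing Equation (7) and using Equation (6), we obtain

$$(1-\beta^2)\sum_{t=1}^T\|e_t\|^2\le\sum_{t=1}^T\|w_t(r)\|^2+D^2\Big(2+\frac1{\gamma_T}+20\sum_{t=1}^T\gamma_t\Big)+2\sum_{t=1}^T\zeta_{t-1}'\xi_t.\tag{8}$$

The last sum is a martingale with bounded increments. Taking expectations proves part (b).

For part (c), divide Equation (8) by $T$. The middle term tends to zero by Assumption 3. The martingale term tends to zero with probability 1, simultaneously for all $r$ in a countable dense subset of $\mathcal R$. The functions $r\mapsto\frac1T\sum_{t\le T}\|w_t(r)\|^2$ are Lipschitz with the common constant $2D$, and $\mathcal R$ is compact. Their minima can therefore be approximated, uniformly in $T$, by minima over a finite part of the dense subset. This proves part (c).

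For part (d), take $r=r^\circ$. Since $\|e_t\|^2\ge\frac12\|u_t\|^2-\epsilon^2$, the first two terms on the right of Equation (7) are at most $2\epsilon^2-\frac12(1-\beta^2)\|u_t\|^2$. Define

$$P_t=\frac1n\sum_{k=0}^{n-1}E\big[\|u_{t+k}\|^2\mid\mathcal F_{t-1}\big].$$

The vector $r_t$ is $\mathcal F_{t-1}$-measurable, and $\|r_{t+k}-r_t\|\le2nD\gamma_t$ for $k<n$. The excitation condition therefore gives $P_t\ge\nu v_t-4nD^2\gamma_t$.

We claim that $\sum_t\gamma_t(\|u_t\|^2-P_t)$ converges with probability 1. For each $k<n$, the series $\sum_t\gamma_t(\|u_t\|^2-\|u_{t+k}\|^2)$ converges by Dirichlet's test. The terms $\|u_{t+k}\|^2-E[\|u_{t+k}\|^2\mid\mathcal F_{t-1}]$ are bounded martingale differences along each residue class of $t$ modulo $k+1$. Their weighted sum converges because $\sum_t\gamma_t^2<\infty$, and the claim follows.

For the same two reasons, $\sum_t\gamma_t(U_{t-1}-U_t)$ and $\sum_t\gamma_t\zeta_{t-1}'\xi_t$ converge. By Equation (6), so does $\sum_t\gamma_t\|a_t\|$. With $\mu=\frac12\nu(1-\beta^2)$, Equation (7) now takes the form

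$$v_{t+1}\le(1-\mu\gamma_t)v_t+2\epsilon^2\gamma_t+\chi_t,$$

where $\sum_t\chi_t$ converges with probability 1. Let $\rho_t=\sum_{k\ge t}\chi_k$ and $\hat v_t=v_t+\rho_t$. Then

$$\hat v_{t+1}\le(1-\mu\gamma_t)\hat v_t+\gamma_t(2\epsilon^2+\mu\rho_t).$$

Since $\rho_t\to0$ and $\sum_t\gamma_t=\infty$, we conclude that $\limsup_tv_t\le2\epsilon^2/\mu$. This completes the proof of Theorem 1.

## 7 Least-Squares Gains and Nonlinear Approximators

Lemma 1 and Equation (5) do not depend on how the approximation is produced. This section applies them to two other methods, both with $\lambda=0$. If $u_t=e_t-w_t$, then for every $\eta>0$,

$$(1-\eta)\|u_t\|^2+2u_t'd_{t+1}\le\|w_t\|^2-\|e_t\|^2+\frac{\kappa^2}\eta\|e_{t+1}\|^2+2u_t'\xi_{t+1}.\tag{9}$$

This follows from Equation (5) and the bound $2\|u_t\|\|\delta_{t+1}\|\le\eta\|u_t\|^2+\kappa^2\|e_{t+1}\|^2/\eta$.

The first method adapts the on-line Newton step of Hazan et al. (2007). Let $G=1/(1-\kappa)$, and let

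$$B_t=I+\sum_{k=1}^t\Phi_k\Phi_k'.$$

Let $\Pi_t$ be the projection onto $\mathcal R$ in the norm $\|r\|_t=(r'B_tr)^{1/2}$. Decisions remain greedy, $r_2=r_1$, and for $t\ge2$,

$$r_{t+1}=\Pi_{t-1}\big(r_t+G\,B_{t-1}^{-1}\Phi_{t-1}d_t\big).\tag{10}$$

**Theorem 2** *Under Assumptions 1 and 2, the algorithm of Equation (10) satisfies $\Delta_t\le\frac{\alpha\kappa}2\|e_t\|^2$ and, for every $T$ and $r\in\mathcal R$,*

$$E\sum_{t=1}^T\|e_t\|^2\le\frac1{1-\kappa}E\sum_{t=1}^T\|w_t(r)\|^2+\frac{14D^2K\ln(1+T)}{(1-\kappa)^2}.$$

In particular, if $\nabla V^*=\Phi'r$ for some $r\in\mathcal R$, the expected cumulative loss is logarithmic in $T$. No excitation condition is needed.

**Proof:** The bound on $\Delta_t$ is Lemma 1(c). Let $\ell_t=\mathrm{tr}(\Phi_t'B_t^{-1}\Phi_t)$ for $t\ge1$, and let $\ell_0=0$. Concavity of $\ln\det$ gives $\ell_t\le\ln\det B_t-\ln\det B_{t-1}$. Hence $\sum_{t\le T}\ell_t\le K\ln(1+T)$.

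Let $u_t=\Phi_t'(r_t-r)$ and $a_t=\Phi_t'(r_{t+1}-r_t)$. Since $\Pi_t$ is nonexpansive in $\|\cdot\|_t$,

$$\|r_{t+2}-r\|_t^2\le\|r_{t+1}-r\|_{t-1}^2+\|u_t+a_t\|^2+2G(u_t+a_t)'d_{t+1}+G^2D^2\ell_t.$$

We have $\|r_{t+1}-r_t\|_{t-1}\le GD\sqrt{\ell_{t-1}}$ and $B_t\preceq2B_{t-1}$. Therefore

$$\|a_t\|\le GD\sqrt{2\ell_t\ell_{t-1}}\le GD(\ell_t+\ell_{t-1}).$$

Since $a_t$, $u_t$, and $d_{t+1}$ have norm at most $D$, the terms involving $a_t$ contribute at most $5GD\|a_t\|$. Summing over $t=1,\dots,T$ and dividing by $G$,

$$0\le D^2+\sum_{t=1}^T\Big((1-\kappa)\|u_t\|^2+2u_t'd_{t+1}\Big)+11GD^2K\ln(1+T).$$

Applying Equation (9) with $\eta=\kappa$ and taking expectations, we obtain

$$(1-\kappa)E\sum_{t=1}^T\|e_t\|^2\le E\sum_{t=1}^T\|w_t(r)\|^2+2D^2+11GD^2K\ln(1+T).$$

The result follows because $2\le3\ln2$. **q.e.d.**

Now let $\mathcal C$ be any class of functions $f(i,x)$ that are continuously differentiable in $x$, with $\|\nabla f\|\le R$. Suppose that a learning rule selects a function $\tilde V_t$ with the same two properties on the basis of $\mathcal F_{t-1}$. Let $x_t$ be greedy for $\tilde V_t$, and let $y_t=\nabla\tilde V_t(i_t,x_t)$.

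**Theorem 3** *Let Assumption 1 hold. Suppose that, for a constant $\rho_T$, the rule guarantees*

$$\sum_{t=1}^T\big(\nabla f(i_t,x_t)-y_t\big)'d_{t+1}\le\rho_T,\qquad\forall f\in\mathcal C.$$

*Then $\Delta_t\le\frac{\alpha\kappa}2\|e_t\|^2$ and, for every $f\in\mathcal C$,*

$$(1-\kappa^2)\,E\sum_{t=1}^T\|e_t\|^2\le E\sum_{t=1}^T\|\nabla f(i_t,x_t)-\nabla V^*(i_t,x_t)\|^2+2\rho_T+D^2.$$

**Proof:** The first claim is Lemma 1(c). For the second, take $u_t=y_t-\nabla f(i_t,x_t)$ and $\eta=1$ in Equation (9). The sum of the left-hand sides is at least $-2\rho_T$. Taking expectations and using $\|e_{T+1}\|\le D$ gives the result. **q.e.d.**

The hypothesis is the usual regret guarantee for linear losses, with feedback delayed by one step. For a finite class, exponential weighting, run separately on even and odd steps, gives $\rho_T=O(D^2\sqrt{T\ln|\mathcal C|})$. Control thus reduces to on-line supervised learning. We do not claim that gradient descent on a neural network satisfies the hypothesis.

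## 8 Other Costs of Moving

Let us replace $\frac12\|x-s\|^2$ by $c(x-s)$, where $c$ is convex and differentiable. The marginal cost of the inherited position becomes $q_t=-\nabla c(x_t-s_t)$. Equations (1) and (2) are otherwise unchanged, and we take $\kappa=\alpha<1$.

**Theorem 4** *(a) Let $N=1$, and let $X$ and $b(\cdot)$ be bounded. For every such $c$, the bounds on $e_t$ and $r_t$ in Theorems 1–3 remain valid, with $L$ a bound on $|\nabla c|$ over the possible moves. Furthermore, $\Delta_t\le\alpha\,\mathrm{diam}(X)\,|e_t|$.*

*(b) Let $N\ge2$. Let $c$ be twice continuously differentiable, with Hessian between two positive multiples of $I$. Suppose that $c$ is not the sum of a multiple of $\|\cdot\|^2$ and an affine function. Then, for every $\alpha$ sufficiently close to 1, there are a convex problem and an approximator that represents $\nabla V^*$ exactly on the feasible set, with the following property. From initial parameters arbitrarily close to the exact ones, and for all sufficiently small step sizes, greedy TD(0) has $\liminf_t\Delta_t>0$.*

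**Proof:** (a) Let $x^*$ attain $W_V(s)$. The convex function $W_V$ is touched from above at $s$ by $c(x^*-\cdot)$ plus a constant. It is therefore differentiable, with derivative $q^*=-\nabla c(x^*-s)$.

In the notation of Lemma 1, the function $g(i,\cdot)+\alpha V$ has the subgradient $q-\alpha e$ at $x$ and the subgradient $q^*$ at $x^*$. If $x>x^*$, monotonicity gives $q\le q^*\le q-\alpha e$. If $x<x^*$, both inequalities are reversed. If $x=x^*$, then $q=q^*$.

In each case $\delta$ lies between $0$ and $\alpha e$. Hence parts (a) and (b) of Lemma 1 hold, and Equation (3) is immediate from the choice of $L$. Lemma 2 and the error bounds used no other property of $c$. The bound on $\Delta_t$ follows from $-\alpha e\in\partial h(x)$.

(b) Suppose that the Hessian were a multiple of $I$ at every point. The mixed partial derivatives would vanish, so its $k$th diagonal entry would depend only on the $k$th coordinate. Being equal, these entries would be constant, contrary to the hypothesis. Hence there are a point $u_0$ and a unit vector $v$ that is not an eigenvector of $C=\nabla^2c(u_0)$.

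Let $\omega\in(0,\pi/2)$ be the angle between $v$ and $Cv$, and let $f$ be the unit vector bisecting it. Then

$$k=\frac{(f'v)(f'Cv)}{v'Cv}=\frac{1+\cos\omega}{2\cos\omega}>1.$$

Let $\alpha>1/k$, $|S|=1$, $A=I$, $b=-u_0$, $x_0=0$, and $y^*=-\nabla c(u_0)$. Let $g(x)=(1-\alpha)x'y^*$ on the line $\Lambda$ spanned by $v$, and let $g$ be infinite elsewhere. Consider

$$V^*(x)=\min_{\hat x\in\Lambda}\{c(\hat x-x+u_0)+\hat x'y^*\}.$$

For $x\in\Lambda$ the minimum is attained at $\hat x=x$, so that $V^*(x)=c(u_0)+x'y^*$ and $\nabla V^*(x)=y^*$. Thus $g+\alpha V^*$ equals $x'y^*$ plus a constant on $\Lambda$, and $V^*$ solves Bellman's equation up to a constant.

Let $\tilde V(x,r)=x'(y^*+rf)$ with $r\in[-1,1]$, so that $r=0$ is exact. The greedy move is $u_0+\tau(r)v$, where

$$v'\big(\nabla c(u_0+\tau(r)v)-\nabla c(u_0)\big)=-\alpha r\,f'v.$$

Let $\varphi(r)=-f'\big(\nabla c(u_0+\tau(r)v)-\nabla c(u_0)\big)$. This function is Lipschitz, and implicit differentiation gives $\varphi(r)=\alpha kr+o(r)$. Hence there are $\eta,\bar r>0$ such that $\varphi(r)\ge(1+\eta)r$ on $[0,\bar r]$. For $t\ge2$, the update is

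$$r_{t+1}=\Pi\big(r_t+\gamma_t(\varphi(r_t)-r_{t-1})\big).$$

Let $r_1>0$ and let $\gamma_1$ be small. By induction, the iterates are positive and consecutive iterates differ by a factor of at most $1+\eta$. Consequently $r_{t+1}\ge r_t$ whenever $r_t\le\bar r$, and $\liminf_tr_t>0$. It follows that $|\tau(r_t)|$ stays away from zero. By strong convexity of $c$, so does $\Delta_t$. **q.e.d.**

Any positive definite quadratic cost reduces to that of Section 2 by a change of coordinates, with Assumption 1 imposed in the new coordinates. Part (b) shows that, for a nonquadratic cost, no fixed linear change of coordinates restores the guarantee for all $\alpha$.

## 9 The Importance of Bootstrapping

When $\sigma=0$ and $\lambda=1$, the intermediate predictions cancel from the discounted sum of temporal differences. By Equation (1), what remains as the target is the observed discounted sum of future subgradients of $g$, carried back through the dynamics. This is the Monte Carlo estimate of the adjoint variable; a target of this type is used in adjoint matching (Domingo-Enrich et al., 2025). In prediction, λ = 1 is the safest choice. The next theorem shows that it is unsafe in control.

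**Theorem 5** *For all $\alpha<1$ and $\lambda\le1$ sufficiently close to 1, there is a problem with $N=1$ and $|S|=10$ that satisfies Assumptions 1 and 2 and has the following property. The approximator has one free parameter $r\in[-1,1]$, and $r=0$ is exact. If $r_1>0$, Assumption 3 holds, and $\gamma_1$ is sufficiently small, then greedy TD(λ) gives $r_t\to1$, and the average loss has a positive limit.*

**Proof:** Let the chain cycle through the states $1,\dots,10$, with indices read modulo 10. Let $i_0=10$, $x_0=0$, $A=1$, $b=0$, and $\sigma=0$. The feasible set is $[-10,10]$ in states $1,\dots,5$ and $\{0\}$ in states $6,\dots,10$, and $g$ vanishes on it.

On $[-10,10]$ we have $V^*(i,x)=h_ix^2/2$. Here $h_5=\dots=h_9=1$, and $h_i=\alpha h_{i+1}/(1+\alpha h_{i+1})$ for the other states. Define

$$(Z_1,\dots,Z_{10})=(1,2,3,4,5,4,3,2,1,0),\qquad f_i=Z_i-\alpha\lambda Z_{i-1},$$

and let $\tilde V(i,x,r)=h_ix^2/2+rf_ix$. Then $e_t=f_{i_t}r_t$, and the eligibility of $r$ at time $t$ is exactly $Z_{i_t}$.

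In a state $i\le5$, the greedy decision is $x_t=(x_{t-1}-\alpha f_ir_t)/(1+\alpha h_i)$. It is feasible when $\alpha\lambda\ge3/4$, because then $|f_i|\le2$. Therefore $\delta_t=m_{i_t}e_t$, where $m_i=\alpha/(1+\alpha h_i)$ for $i\le5$ and $m_i=0$ otherwise. Since $\xi_t=0$, Equations (2) and (5) give, for $t\ge2$,

$$r_{t+1}=\Pi\Big(r_t+\gamma_tZ_{i_{t-1}}\big(m_{i_t}f_{i_t}r_t-f_{i_{t-1}}r_{t-1}\big)\Big).$$

Let $k_i=Z_{i-1}(m_if_i-f_{i-1})$, and let

$$\bar k=\sum_{i=1}^{10}k_i=\sum_{i=1}^{10}f_i(m_iZ_{i-1}-Z_i).$$

As $\alpha$ and $\lambda$ tend to 1, $f_i$ tends to $1$ for $i\le5$ and to $-1$ otherwise, and $(m_1,\dots,m_5)$ tends to $(\frac56,\frac45,\frac34,\frac23,\frac12)$. Hence

$$\bar k\to\Big(0+\frac45+\frac32+2+2\Big)-15+10=\frac{13}{10}.$$

We may therefore assume that $\bar k>0$.

If $\gamma_1$ is small, induction shows that $r_t>0$ and $r_{t+1}/r_t=1+O(\gamma_t)$. Whenever the projection is inactive, it follows that

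$$\ln r_{t+1}-\ln r_t=\gamma_tk_{i_t}+O(\gamma_{t-1}^2).$$

The series $\sum_t\gamma_t(k_{i_t}-\bar k/10)$ converges by Dirichlet's test. Thus, over any interval $[t_1,t_2)$ without projections,

$$\ln r_{t_2}-\ln r_{t_1}\ge\frac{\bar k}{10}\sum_{t=t_1}^{t_2-1}\gamma_t-o(1),$$

where the last term tends to zero as $t_1\to\infty$, uniformly in $t_2$. Since $\sum_t\gamma_t=\infty$, the iterates are projected to $1$ infinitely often, and the same inequality gives $r_t\to1$.

Finally, in a state $i\le5$ the loss is $\alpha^2f_i^2r_t^2/(2(1+\alpha h_i))$, and in the other states it is zero. Its time average therefore has a positive limit. **q.e.d.**

## 10 Conclusions

We have shown that the error bound for on-line temporal-difference prediction extends to greedy control, for convex problems with a quadratic cost of moving. The central fact is Lemma 1: the error in a gradient target is controlled by the error at the single position that the greedy policy visits next. Greedy sampling therefore does for these problems what on-line sampling does for prediction. Because the argument is made along sample paths, it does not matter whether the policy settles.

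The result does not cover general controlled Markov chains, and the lower bounds cited in the introduction show that some restriction is unavoidable. Our model also requires that the controller be able to move in every direction, subject only to constraints on position, and that the current $A(i_t)$, $b(i_t)$, and $g(i_t,\cdot)$ be known. Unlike Tsitsiklis and Van Roy (1996), we assumed bounded features (here, bounded gradients) and projected the parameters.

Two questions remain. The first is the exact range of safe values of λ, which contains $[0,\frac12]$ and, for long horizons, excludes a neighborhood of 1. The second is whether the boundedness assumptions can be replaced by growth conditions. This would require showing that the learning controller also stabilizes the system.
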